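# Power-aware replica placement in tree networks: strong NP-completeness for rational data, and hardness with few speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of power in a tree network whose servers run at one of $K$ rational speeds and may share the requests of a client. Aupy, Benoit, Journault and Robert proved this problem NP-complete, with a reduction that uses large numbers and about two speeds per node. We strengthen their theorem in both respects. The problem is NP-complete on forks even when all numerators and denominators are written in unary. With the same encoding, it is W[1]-hard for the parameter $K$ on trees of depth two, where $2\omega+4$ speeds suffice to encode the search for a clique of size $\omega$. Both results hold for any fixed static power, whether or not the servers are already placed. We also give algorithms that delimit these results. The problem is fixed-parameter tractable in $K$ on forks. On arbitrary trees, it is polynomial for fixed $K$, it is pseudo-polynomial for integer speeds, and it has a fully polynomial-time approximation scheme.

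*Keywords:* replica placement; tree network; discrete speeds; strong NP-completeness; parameterized complexity; approximation scheme.

## 1. Introduction

In the replica placement problem, the leaves of a tree issue requests, and servers are installed on internal nodes to process them. Under the *Multiple* policy, a client may divide its requests among any servers on its path to the root. Aupy, Benoit, Journault and Robert [1] introduced the power-aware version for this policy. Each server selects one of $K$ rational speeds, and at speed $s$ it processes up to $s$ requests and consumes $\mathcal P_{\rm static}+s^3$. Minimizing the total power is the DISCRETE problem. The variant with prescribed server locations is DISCRETE-PLACED.

The main theorem of [1] states that both problems are NP-complete, even without static power. Its proof starts from 2-Partition, which is hard only for large numbers, and it creates two new speeds for each item. The theorem therefore leaves room for two kinds of efficient exact algorithms. One would be polynomial when the input numbers are small. The other would confine the combinatorial explosion to the number of speeds, with running time $f(K)\,|\mathcal I|^{O(1)}$ on an instance $\mathcal I$. The second possibility is attractive because processors offer few speeds.

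Our main result, Theorem 1, excludes the first possibility unless P = NP, and the second unless FPT = W[1]. Both problems are *strongly* NP-complete: they remain NP-complete when the requests, the speeds and the power bound are fractions with polynomially bounded numerators and denominators. This already holds on forks, the trees used in [1]. On trees of depth two, both problems are W[1]-hard for the parameter $K$, even with such small numbers. The parameter grows only linearly in the reduction, so an algorithm with exponent $o(K)$ would find cliques of size $\omega$ with exponent $o(\omega)$. We also show that, for any fixed $K\ge5$, an exponent below $K-3$ would solve SUBSET-SUM with $m$ items and target $t$ in time $t^{1-\delta}m^{O(1)}$ for some $\delta>0$. We know of no such algorithm.

Our second contribution is a set of algorithms that mark the limits of this hardness.

- Depth two is the smallest possible for W[1]-hardness, unless FPT = W[1]: on forks, both problems are fixed-parameter tractable in $K$.
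- An exponent linear in $K$ is achievable: for fixed $K$, a tree with $n$ internal nodes is solved with $O(n^{2K}\log n)$ operations once the input is read.
- Fractional speeds are needed for strong NP-hardness, unless P = NP: with integer speeds, both problems are pseudo-polynomial.
- Only exact optimization is hard: both problems have a fully polynomial-time approximation scheme (FPTAS). This answers, for all trees, the request for approximation algorithms made in the conclusion of [1].

Earlier results are discussed in Section 2, and the model is recalled in Section 3. Section 4 proves the hardness results and solves the case of forks. Section 5 gives the algorithms for arbitrary trees, and Section 6 concludes.

## 2. Related work

With identical servers and the *Multiple* policy, the number of replicas can be minimized in polynomial time [2]. Benoit, Renaud-Goud and Robert [3] studied power under the *Closest* policy, where each client uses the first server above it. They proved NP-completeness and gave a dynamic program that is exponential in the number of speeds. For the *Multiple* policy, the best results that we know are those of [1]: NP-completeness, a mixed integer linear program, and a $(1+\max_k(s_{k+1}-s_k)/s_1)^3$-approximation for DISCRETE-PLACED. We borrow from [1] the idea of a node that chooses between two speeds, and whose saving is proportional to the load it forwards.

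Wojtczak [4] used distinct prime denominators to show that SUBSET-SUM and KNAPSACK are strongly NP-complete over the rationals. He also noted that this is compatible with an FPTAS, since the objective is not an integer. We use his device. Our additional constraint is that savings cannot be chosen freely: each one is a difference of two cubes.

Koutecký and Zink [5] proved that makespan minimization on related machines is W[1]-hard in the number of job types, even in unary. As they do, we represent numbers by multiplicities of objects of nearly equal size. Heeger and Hermelin [6] proved that minimizing the weighted number of tardy jobs is W[1]-hard in the number of distinct weights, using large integers. Our encodings of cliques and subset sums as vector sums adapt those of Abboud, Lewi and Williams [7]. Subexponential algorithms for 3-SAT have recently been reported (see [8]), so we do not assume the Exponential Time Hypothesis. Our quantitative bounds are stated as reductions.

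The algorithms rely on known techniques. These are integer programming with few integer variables [9], dynamic programming over the number of servers of each speed [3], cost rounding [10], and the separate treatment of the largest child of each node, as in approximation schemes for tree sparsity [11].

## 3. Framework

We use the model of [1]. Table 1 lists the symbols used throughout.

| Symbol | Meaning |
|---|---|
| $\mathcal C$, $\mathcal N$ | Clients and nodes; $n$ is the number of nodes |
| $T_v$ | Subtree rooted at node $v$ |
| $\rho_v$ | Total requests of the clients attached to $v$ |
| $s_k$, $P_k$ | Capacity and power of mode $k$ |
| $x_v$, $u_v$ | Capacity and overflow of node $v$ |
| $B$ | Bound on the total power |

Table 1: Main symbols.

### 3.1. Replica placement

The leaves of a rooted tree are the *clients*, and its internal vertices are the *nodes*. Each client issues a nonnegative rational number of requests, which may be divided arbitrarily among its ancestors. By the *children* of a node we mean its children in $\mathcal N$. The *depth* of the tree is the largest distance from the root to a node, and a *fork* is a tree of depth one.

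Let node $v$ have capacity $x_v$. Its *overflow* is defined bottom-up by

$$u_v=\max\Big(0,\ \rho_v-x_v+\sum_{w\text{ child of }v}u_w\Big).\tag{1}$$

**Lemma 1.** *All requests can be served if and only if $u_{\rm root}=0$.*

*Proof.* By induction, the nodes of $T_v$ always leave at least $u_v$ of the requests issued in $T_v$ unserved. They leave exactly $u_v$ if, going upwards, each node processes as many pending requests as it can. □

### 3.2. Power consumption model

The speeds are rationals $0\le s_1<\dots<s_K$. A node in *mode* $k\ge1$ has capacity $s_k$ and power $P_k=\mathcal P_{\rm static}+s_k^3$. Mode $0$ means that there is no server, and we set $s_0=P_0=0$. A *solution* is a choice of modes for which all requests can be served. Its power is the sum over all nodes. In [1], each server uses the lowest speed sufficient for its load. Allowing higher speeds does not change the optimum.

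### 3.3. Optimization problems

In DISCRETE, every mode is allowed at every node. In DISCRETE-PLACED, prescribed nodes use modes $1,\dots,K$ and the others use mode $0$. The decision versions ask for a solution of power at most $B$. It does not matter whether an idle prescribed server may be turned off: our algorithms accept any set of allowed modes at each node, and in our reductions no node can be idle.

The *magnitude* of a reduced fraction $a/b$ is $\max(|a|,b)$. An instance is *unary* if all its numerators and denominators, including those of $B$, are written in unary. As in [4], strong NP-completeness means NP-completeness for this encoding. We write $|\mathcal I|$ for the binary size of an instance. Operation counts refer to arithmetic on rationals of length polynomial in the input size, and we assume $n\ge2$.

## 4. Complexity results

This section proves the main theorem (Sections 4.1 to 4.3), then shows that its second part is optimal with respect to depth (Section 4.4).

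In MULTICOLORED-CLIQUE, we are given a graph with $\nu$ vertices, partitioned into $\omega$ colors, and we seek a clique with one vertex of each color. This problem is W[1]-hard for the parameter $\omega$ [12]. In SUBSET-SUM, we are given a target $t\ge2$ and $m$ positive integers not exceeding $t$, and we seek a subset of sum $t$.

**Theorem 1.** *Fix any rational $\mathcal P_{\rm static}\ge0$. Each of the problems DISCRETE and DISCRETE-PLACED has the following properties.*

1. *It is strongly NP-complete, even on forks.*
2. *It is W[1]-hard for the parameter $K$, even on unary instances of depth two. More precisely, MULTICOLORED-CLIQUE reduces in time $2^{O(\omega^2)}\nu^{O(1)}$ to such instances with $K=2\omega+4$.*
3. *Fix $K\ge4$ and $\gamma\ge1$. If instances of depth two with $K$ speeds can be solved in time $O(|\mathcal I|^\gamma)$, then SUBSET-SUM can be solved in time $t^{\gamma/(K-3)}(m\log t)^{O(1)}$.*

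### 4.1. A common construction

Take positive speeds $s_1<\dots<s_K$, and let $g_k=s_{k+1}^3-s_k^3$. A *pattern* is a tree with three kinds of nodes:

- *fixed nodes*, each with a type $k\le K$;
- *switches*, each with a type $k<K$ and a *gain* $g_k$;
- *hubs*, each with a *budget* $b_v\ge0$, given as a sum of $J_v\ge1$ rational *terms* of any sign.

The root is a hub, and only hubs have children. Let $H$ be the largest magnitude of a speed or a term, let $J=\sum_vJ_v$, and let $M=4JH^3$. We turn the pattern into an instance by adding clients.

- A fixed node of type $k$ has one client with $s_k$ requests.
- A switch of type $k$ has one client with $s_k+g_k/M$ requests.
- For each term $\beta$ of its budget, a hub $v$ has one client with $s_K/J_v-\beta/M$ requests. Thus $\rho_v=s_K-b_v/M$.

The requests are positive, since $s_K/J_v\ge1/(JH)>H/M$, and their magnitudes are polynomial in $J$ and $H$. For DISCRETE-PLACED, every node carries a server.

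Let $P^+$ be the power when hubs run at $s_K$, fixed nodes of type $k$ at $s_k$, and switches of type $k$ at $s_{k+1}$. The power bound is

$$B=P^+-\sum_{v\text{ hub}}b_v.\tag{2}$$

Informally, a switch saves $g_k$ by forwarding $g_k/M$ requests. The bound is met only if the forwarded requests use up the spare capacity of every hub. To state this precisely, take a set $L$ of switches. Let $e_v$ be the total gain of the switches of $L$ in $T_v$, minus the total budget of the hubs in $T_v$. We call $L$ *balanced* if $e_v\ge0$ for every hub $v$, and $e_{\rm root}=0$.

**Lemma 2.** *For both problems, the instance has a solution of power at most $B$ if and only if the pattern has a balanced set.*

*Proof.* We have $g_k\le3H^2(s_{k+1}-s_k)$ and $\sum_vb_v\le JH$. Hence

$$g_k/M\le s_{k+1}-s_k\qquad\text{and}\qquad\sum_vb_v/M<1/H^2.\tag{3}$$

Moreover, any two of $0,s_1,\dots,s_K$ differ by at least $1/H^2$.

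Consider a solution and a node $v$. The clients attached to the path from $v$ to the root can only be served on that path. Every proper ancestor $a$ of $v$ is a hub, with $x_a-\rho_a\le b_a/M$. Therefore $x_v\ge\rho_v-\sum_ab_a/M$, where the sum is over these ancestors. By (3), every hub runs at $s_K$, and every fixed node or switch of type $k$ runs at speed at least $s_k$.

A fixed node at speed $s_k$ has no overflow. By (3), neither does a switch at speed $s_{k+1}$. Higher speeds can thus be reduced to these values without affecting feasibility. It remains to choose the set $L$ of switches that use the lower of their two speeds. By (2), the resulting power is $B-e_{\rm root}$.

For any such $L$, put $\Delta_v=Mu_v-e_v$. This is zero at fixed nodes and at switches. At a hub, (1) gives

$$\Delta_v=\max\Big(-e_v,\ \sum_{w\text{ child of }v}\Delta_w\Big).\tag{4}$$

So $\Delta$ is nonnegative, and it does not decrease from a child to its parent.

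If $L$ gives a solution of power at most $B$, then $u_{\rm root}=0$ and $e_{\rm root}\ge0$, so $\Delta_{\rm root}\le0$. Hence $\Delta$ vanishes everywhere. It follows that $e_v=Mu_v\ge0$ for all $v$, and that $e_{\rm root}=0$.

Conversely, if $L$ is balanced, then (4) shows by induction that $\Delta$ vanishes everywhere. Hence $u_{\rm root}=0$, and the power is $B$. □

The next fact, a variant of [4, Lemma 1], lets one equation between rationals carry several conditions.

**Lemma 3.** *Let $p_1,\dots,p_q$ be distinct primes, let $\varphi_i$ be a fraction with reduced denominator $p_i^3$, and let $z_1,\dots,z_q$ be integers. If $\sum_iz_i\varphi_i$ is an integer, then $p_i^3$ divides $z_i$ for all $i$.*

*Proof.* Multiply the sum by $\prod_{j\ne i}p_j^3$. Every term other than the $i$-th becomes an integer, so the $i$-th does too. Both the multiplier and the numerator of $\varphi_i$ are coprime to $p_i$. □

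### 4.2. Strong NP-completeness

*Proof of Theorem 1, part 1.* A choice of modes is a certificate that can be checked in polynomial time by Lemma 1, so both problems are in NP.

We reduce from EXACT-COVER-BY-3-SETS, which is NP-complete [13]. Given three-element subsets $E_1,\dots,E_m$ of $\{1,\dots,q\}$, it asks whether some of them partition $\{1,\dots,q\}$.

**Speeds.** Define the auxiliary singletons $E_{m+i}=\{i\}$ for $1\le i\le q$. Let $p_1<\dots<p_q$ be the first $q$ primes larger than $m$. They are polynomially bounded in $m+q$. Put $\ell_j=j(p_q^6+1)$.

For $1\le j\le m+q$, let $D_j=\prod_{i\in E_j}p_i$. The Chinese remainder theorem gives an integer $\alpha_j$ such that

$$\ell_jD_j<\alpha_j\le\ell_jD_j+D_j^3,\qquad\alpha_j\equiv D_j/p_i\pmod{p_i^3}\quad\text{for all }i\in E_j.$$

Let $\sigma_j=\alpha_j/D_j$. Since $D_j^2\le p_q^6$, we have $\ell_j<\sigma_j<\ell_{j+1}$. The integer $\alpha_j^3-\sum_{i\in E_j}(D_j/p_i)^3$ is divisible by $p_i^3$ for each $i\in E_j$, hence by $D_j^3$. Therefore

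$$\sigma_j^3\equiv\sum_{i\in E_j}p_i^{-3}\pmod1.\tag{5}$$

The speeds are

$$1<2<3<\ell_1<\sigma_1<\ell_2<\dots<\sigma_{m+q}<\ell_{m+q+1}.$$

**Pattern.** Let $G_j=\sigma_j^3-\ell_j^3$ and $Z=\lceil\sum_{j\le m}G_j\rceil+108$. The root is the only hub. Its budget is $b=Z+\sum_ip_i^{-3}$, a sum of $q+1$ terms. Its children are:

- for each $j\le m$, one switch between $\ell_j$ and $\sigma_j$, with gain $G_j$;
- $Z+q$ switches between $1$ and $2$, with gain $7$;
- $Z+q$ switches between $2$ and $3$, with gain $19$;
- for each $i\le q$, $f_i$ fixed nodes of speed $\sigma_{m+i}$.

Here $f_i\in\{0,\dots,p_i^3-1\}$ satisfies $f_i+d_i\equiv1\pmod{p_i^3}$, where $d_i$ is the number of triples that contain $i$.

The number of nodes, $H$ and $J$ are polynomial in $m+q$. The fixed nodes serve only to control the magnitude of $B$. By (2) and (5),

$$B-n\mathcal P_{\rm static}\equiv\sum_i(d_i+f_i-1)\,p_i^{-3}\equiv0\pmod1.$$

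Thus $B-n\mathcal P_{\rm static}$ is an integer, of absolute value at most $ns_K^3+b$. The whole instance can be written in unary in polynomial time.

**Equivalence.** By Lemma 2, the instance is positive exactly when some set of switches has total gain $b$.

Assume that $I\subseteq\{1,\dots,m\}$ indexes an exact cover. By (5), $b-\sum_{j\in I}G_j$ is an integer, and it lies between $108$ and $Z+q$. Every integer at least $108=(7-1)(19-1)$ is a nonnegative integer combination of $7$ and $19$. There are enough switches of these two gains to reach the total $b$.

Conversely, assume that a set of switches has total gain $b$. Let $c_i$ be the number of triples that contain $i$ and whose switch is in this set. By (5), $\sum_i(c_i-1)p_i^{-3}$ is an integer. By Lemma 3, $p_i^3$ divides $c_i-1$. Since $|c_i-1|\le m<p_i$, every $c_i$ equals $1$, and the selected triples form an exact cover. □

### 4.3. Hardness with few speeds

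The previous reduction gives each triple its own speeds. We now encode an item by a subtree, so that all items can share the same speeds.

An instance of VECTOR-SUM consists of vectors $a^1,\dots,a^m,\tau\in\mathbb Z_{\ge0}^d$ and integers $0\le\kappa\le m$ and $A\ge1$, with $\|a^j\|_1\le A$ for all $j$ and $\|\tau\|_1\le\kappa A$. The question is whether some set $I$ of exactly $\kappa$ indices satisfies $\sum_{j\in I}a^j=\tau$.

**Proposition 1.** *An instance of VECTOR-SUM can be transformed, in time polynomial in $m$, $d$ and $A$, into an equivalent unary instance of either problem. This instance has depth two, $K=d+3$ speeds, and $O(KmA+K^5)$ nodes and clients. For fixed $d$, its binary encoding can be produced in time $mA\log^{O(1)}(2mA)$.*

*Proof.* Append the coordinates $a^j_{d+1}=A-\|a^j\|_1$ and $\tau_{d+1}=\kappa A-\|\tau\|_1$. Each vector now has coordinate sum $A$, and the target has coordinate sum $\kappa A$. The condition $|I|=\kappa$ is then implied by the vector equation. We also define $\tau_{d+2}=m-\kappa$.

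Each vector will be represented by a hub with $A$ *light* switches and one *heavy* switch. The heavy gain is about $A$ times a light gain. A balanced set will have to take either all the light switches of the hub, or the heavy one alone.

**Speeds.** Types $1,\dots,d+1$ are light, and type $d+2=K-1$ is heavy. Put $y_k=k$ for $k<K$, and $y_K=K-1+A$. The *weight* of type $k$ is $h_k=y_{k+1}-y_k$. It is $1$ for light types and $A$ for the heavy type, so

$$\sum_{k<K}\tau_kh_k=mA.\tag{6}$$

Let $Q=54(A+1)y_K$, and let $p_1,\dots,p_{K-1}$ be the first $K-1$ primes whose cubes exceed $2mA$. Set

$$s_k=\big\lceil Qy_k^{1/3}\big\rceil+\frac1{p_k}\quad(k<K),\qquad s_K=\big\lceil Qy_K^{1/3}\big\rceil.$$

For every $k$,

$$0\le s_k^3-Q^3y_k\le(Qy_k^{1/3}+2)^3-Q^3y_k\le26Q^2y_K.$$

Consequently,

$$\Big|\frac{g_k}{Q^3}-h_k\Big|\le\frac{26y_K}{Q}<\frac1{2(A+1)}.\tag{7}$$

In particular, the speeds are increasing.

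**Pattern.** The root has $m$ hub children $v_1,\dots,v_m$. Hub $v_j$ has $a^j_k$ switches of each light type $k$, and one heavy switch. Its budget is the single term $Q^3(A-\frac12)$. The budget of the root is the following sum of $K$ terms:

$$b_{\rm root}=\sum_{k<K}\tau_kg_k-mQ^3\Big(A-\frac12\Big).$$

It is nonnegative: (6) implies $\sum_k\tau_k\le mA$, so (6) and (7) give $\sum_k\tau_kg_k\ge Q^3(mA-m/2)$. The budgets of all hubs add up to $\sum_k\tau_kg_k$.

At this point, $B-n\mathcal P_{\rm static}$ is an integer combination of the cubes $s_k^3$. For each $k<K$, attach to the root fewer than $p_k^3$ fixed nodes of type $k$, so that the coefficient of $s_k^3$ becomes a multiple of $p_k^3$. Then $B-n\mathcal P_{\rm static}$ is an integer.

**Size.** Chebyshev's estimates give $p_k=O((mA)^{1/3}+K\log K)$. The number of nodes is at most

$$1+m(A+2)+\sum_kp_k^3=O(KmA+K^5).$$

The root has $K$ clients, and every other node has one. All magnitudes, including that of $B$, are polynomial in $m$, $d$ and $A$. Finding the primes by trial division and the rounded cube roots by binary search gives the stated running times.

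**Equivalence.** For a set $X$ of switches, write $g(X)$ for its total gain and $h(X)$ for its total weight. Given $L$, let $L_j$ be its part below $v_j$. This part has at most $A+1$ elements, so (7) gives $|g(L_j)/Q^3-h(L_j)|<1/2$. Since $h(L_j)$ is an integer,

$$e_{v_j}\ge0\iff h(L_j)\ge A.\tag{8}$$

Assume that $I$ solves the VECTOR-SUM instance. Let $L_j$ consist of all the light switches of $v_j$ if $j\in I$, and of its heavy switch otherwise. Each $L_j$ has weight $A$, so $e_{v_j}\ge0$ by (8). Also, $L$ has exactly $\tau_k$ switches of each type $k$, so $e_{\rm root}=0$. Hence $L$ is balanced.

Conversely, assume that $L$ is balanced. Let it have $\tau_k+z_k$ switches of type $k$, and put $z_0=0$. Both $\tau_k$ and $\tau_k+z_k$ lie in $[0,mA]$, so $|z_k|\le mA$. The equation $e_{\rm root}=0$ reads

$$0=\sum_{k=1}^{K-1}z_kg_k=z_{K-1}s_K^3+\sum_{k=1}^{K-1}(z_{k-1}-z_k)s_k^3.$$

Here $s_K^3$ is an integer, and $s_k^3$ has reduced denominator $p_k^3$ for $k<K$. By Lemma 3, $p_k^3$ divides $z_{k-1}-z_k$. This difference has absolute value at most $2mA<p_k^3$, so it is zero. Therefore all $z_k$ vanish.

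By (6), $h(L)=mA$. By (8), each of the $m$ sets $L_j$ has weight at least $A$, hence exactly $A$. So $L_j$ consists either of the heavy switch alone, or of all $A$ light switches. Let $I$ be the set of indices of the second kind. Counting the switches of each light type $k$ gives $\sum_{j\in I}a^j_k=\tau_k$, so $I$ solves the VECTOR-SUM instance. Lemma 2 completes the proof. □

*Proof of Theorem 1, part 2.* Assume $\omega\ge2$, number the vertices from $1$ to $\nu$, and delete the edges inside each color. Let $\kappa=\omega+\binom\omega2$. Give the colors and the unordered pairs of colors distinct labels $\lambda(\cdot)\in\{0,\dots,\kappa-1\}$.

We use $d=2\omega+1$ coordinates: one label coordinate, and coordinates $(i,r)$ for each color $i$ and each $r\in\{1,2\}$. Unspecified entries are zero.

- A vertex $x$ of color $i$ gives a vector with $2^{\lambda(i)}$ in the label coordinate and $(\omega-1)(\nu^r-x^r)$ in coordinate $(i,r)$.
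- An edge between $x$ of color $i$ and $y$ of color $j$ gives a vector with $2^{\lambda(\{i,j\})}$ in the label coordinate, $x^r$ in $(i,r)$, and $y^r$ in $(j,r)$.
- The target has $2^\kappa-1$ in the label coordinate and $(\omega-1)\nu^r$ in each coordinate $(i,r)$.

Take $A=2^\kappa+2\omega\nu^2$. Every vector has norm at most $A$, and the target has norm at most $\omega A\le\kappa A$. We may assume that there are at least $\kappa$ vectors, since otherwise there is no clique.

The vertices and edges of a multicolored clique give $\kappa$ vectors that sum to the target.

Conversely, take $\kappa$ vectors that sum to the target. Their labels are distinct. Otherwise, merging equal powers of two would write $2^\kappa-1$ in binary with fewer than $\kappa$ ones. We have therefore selected one vertex per color and one edge per pair of colors. Let $x$ be the selected vertex of color $i$. For $j\ne i$, let $x_j$ be the endpoint of color $i$ of the edge selected for $\{i,j\}$. Coordinates $(i,1)$ and $(i,2)$ give

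$$\sum_{j\ne i}x_j=(\omega-1)x,\qquad\sum_{j\ne i}x_j^2=(\omega-1)x^2.$$

Hence $\sum_{j\ne i}(x_j-x)^2=0$. Every selected edge thus joins selected vertices, and these form a clique.

Proposition 1 now yields an instance with $K=2\omega+4$ speeds, in time $2^{O(\omega^2)}\nu^{O(1)}$. □

*Proof of Theorem 1, part 3.* Let $d=K-3$ and $R=\lfloor t^{1/d}\rfloor+1$, so that $t<R^d$. Replace each item by the vector of its $d$ digits in base $R$, least significant first. These vectors have norm at most $A=dR$. Let $t_1,\dots,t_d$ be the digits of $t$.

By column addition, a subset has sum $t$ if and only if its vectors sum to

$$(t_i+Rc_i-c_{i-1})_{1\le i\le d}$$

for some carries $c_1,\dots,c_{d-1}\in\{0,\dots,m\}$, with $c_0=c_d=0$. Try all carries and all cardinalities $\kappa$, discarding any target with a negative entry or with norm above $\kappa A$. This gives at most $(m+1)^d$ instances of VECTOR-SUM.

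By Proposition 1 and the assumed algorithm, each is solved in time $(mR)^\gamma\log^{O(1)}(mR)$. As $d$ and $\gamma$ are fixed and $R\le2t^{1/d}$, the total time is $t^{\gamma/d}(m\log t)^{O(1)}$. □

**Corollary 1.** *All parts of Theorem 1 remain true if the restriction on depth is replaced by the requirement that every node has at most two children in $\mathcal N$.*

*Proof.* In each pattern, connect every hub to its children through a binary tree of new hubs with budget $0$. The number of nodes at most doubles. At a new hub, $e_v$ is the sum of the values at its children, so the balanced sets are unchanged. In both constructions $s_K$ is an integer, so $B-n\mathcal P_{\rm static}$ remains an integer. □

### 4.4. Mixed integer linear program for forks

The program of [1] has $nK$ integer variables. On forks, $K+1$ suffice. We use Lenstra's theorem [9]: given rational linear inequalities in which $p$ variables must be integers, one can find a solution, or show that none exists, in time $f(p)$ times a fixed polynomial in the input size, for a computable function $f$.

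**Theorem 2.** *On forks, DISCRETE and DISCRETE-PLACED can be solved in time $f(K)\,|\mathcal I|^{O(1)}$ for a computable function $f$.*

*Proof.* Try each allowed mode of the root, and let $x$ be its capacity. For each child $v$ and mode $k$, introduce a rational variable $y_{v,k}\ge0$, fixed to $0$ if the mode is not allowed at $v$. Introduce also integer variables $z_0,\dots,z_K$. Minimize $\sum_kP_kz_k$ subject to

$$\begin{aligned}
\text{(i)}\quad&\textstyle\sum_ky_{v,k}=1&&\text{for each child }v,\\
\text{(ii)}\quad&\textstyle\sum_vy_{v,k}=z_k&&\text{for each mode }k,\\
\text{(iii)}\quad&\textstyle\sum_{v,k}\max(0,\rho_v-s_k)\,y_{v,k}\le x-\rho_{\rm root}.
\end{aligned}$$

By Lemma 1, the feasible points with integral $y$ are exactly the solutions with this root mode, and the objective is the power of the children.

For a fixed integer vector $z$, constraints (i) and (ii) define a transportation polytope, whose vertices are integral. The left side of (iii) attains its minimum at a vertex. Any feasible point can therefore be replaced, by linear programming, with an integral one that has the same objective value.

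It remains to clear the denominators of the objective and to find its minimum by binary search, with polynomially many calls to Lenstra's algorithm. □

## 5. Algorithms

We now turn to arbitrary trees. The exact algorithm and the approximation scheme use the same dynamic program, and differ in the partial solutions that they discard.

### 5.1. General principles

A *list* is a set of pairs (cost, balance). The *mode list* of node $v$ contains the pair $(P_k,\rho_v-s_k)$ for each allowed mode $k$. The *sum* of two lists contains all componentwise sums of one pair from each.

We compute a list $F_v$ for each node, bottom-up. We add the mode list of $v$ and the lists of its children, two at a time, and then replace each negative balance by $0$. By (1), the pairs of $F_v$ are the power and overflow of the choices of modes in $T_v$. By Lemma 1, an optimal solution corresponds to a cheapest pair of balance $0$ in $F_{\rm root}$. The modes are recovered through back pointers.

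All these operations are monotone in the balance. Replacing a pair by one with no larger balance therefore never destroys feasibility. Balances are never rounded.

### 5.2. Exact algorithm

**Theorem 3.** *DISCRETE and DISCRETE-PLACED can be solved with $O(|\mathcal C|+K2^Kn^{2K}\log n)$ operations. If all speeds are integers, they can be solved in time polynomial in $|\mathcal I|$ and $s_K$.*

*Proof.* After each sum, keep for each cost a single pair of minimum balance. By monotonicity, the optimum is preserved.

The cost of a set of $j$ nodes depends only on the number of servers at each speed. Its list thus has at most $(j+1)^K\le(2j)^K$ pairs. Adding the lists of sets of $j$ and $j'$ nodes creates at most $(4jj')^K$ pairs. Any two nodes are brought together in exactly one sum, so the products $jj'$ add up to $\binom n2$. The total number of pairs created is therefore at most $(2n^2)^K$. Sorting them costs a further factor $O(K\log n)$.

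With integer speeds, a cost is determined by the number of servers and by the sum of the cubes of their speeds. Every list then has at most $(n+1)(ns_K^3+1)$ pairs. □

### 5.3. Approximation scheme

**Theorem 4.** *Let $0<\varepsilon\le1$ be rational. For DISCRETE and DISCRETE-PLACED, one can find a solution of power at most $(1+\varepsilon)$ times the optimum, or detect infeasibility, with*

$$O\big(|\mathcal C|+nK\log(n/\varepsilon)+n^2\varepsilon^{-2}\log^4(n/\varepsilon)\big)$$

*operations.*

*Proof.* **Scaling.** For $k=0,\dots,K$, give each node its highest allowed mode not exceeding $k$. Let $k^*$ be the first value for which this choice exists and is a solution. If there is none, the instance is infeasible. This step takes $O(nK)$ operations.

Every solution uses some mode at least $k^*$. With $P^*=P_{k^*}$, the optimal power OPT therefore satisfies $P^*\le{\rm OPT}\le nP^*$. If $P^*=0$, we are done. Otherwise, delete the modes of power above $nP^*$, let $\theta=\varepsilon P^*/(4n)$, and give mode $k$ the cost $\lceil P_k/\theta\rceil$. All costs in the lists are now integers at most $W=n(4n^2/\varepsilon+1)$.

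**Trimming.** For $0<\xi\le1$, define $t_0=0$ and $t_{i+1}=\lfloor(1+\xi)t_i\rfloor+1$. To *$\xi$-trim* a list, keep one pair of minimum balance among those whose cost lies in each interval $[t_i,t_{i+1})$. This leaves $O(\xi^{-1}\log W)$ pairs. Every discarded pair is replaced by one with no larger balance, and with cost at most $1+\xi$ times as large.

**Algorithm.** Put

$$\delta=\frac{\varepsilon}{16n},\qquad\eta=\frac{\varepsilon}{8(1+\lceil\log_2n\rceil)}.$$

At node $v$, start from the list of a child whose subtree has the most nodes, or from $\{(0,0)\}$ if $v$ has no child. The remaining operands are the lists of the other children and the mode list of $v$. For each in turn, $\eta$-trim it, add it to the current list, and $\delta$-trim the result. Finally, replace negative balances by $0$. Every retained pair still gives the exact scaled cost and overflow of some choice of modes.

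**Accuracy.** Let $n_v$ be the number of nodes of $T_v$, and let $m_v\le2n_v$ be the number of sums performed in $T_v$. We claim that for every choice of modes in $T_v$, with cost $c$ and overflow $u$, the list $F_v$ contains a pair with balance at most $u$ and cost at most

$$(1+\delta)^{m_v}(1+\eta)^{1+\log_2n_v}\,c.$$

We argue by induction. The list of the largest child is not $\eta$-trimmed at $v$. Any other child $w$ has $n_w\le n_v/2$, which compensates for its additional factor $1+\eta$. The mode list incurs this factor once. So each operand has a suitable pair for which the exponent of $1+\eta$ is at most $1+\log_2n_v$. Adding pairs does not increase the worst relative error, and each sum at $v$ is followed by one factor $1+\delta$. This proves the claim.

Apply the claim at the root to an optimal solution. The cheapest pair of balance $0$ gives a solution whose true power is at most

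$$(1+\delta)^{2n}(1+\eta)^{1+\log_2n}({\rm OPT}+n\theta)\le e^{\varepsilon/4}\Big(1+\frac\varepsilon4\Big){\rm OPT}\le(1+\varepsilon)\,{\rm OPT}.$$

**Running time.** There are at most $2n$ sums. Each combines a list of $O(n\varepsilon^{-1}\log W)$ pairs with a list of $O(\varepsilon^{-1}\log n\log W)$ pairs. Each resulting pair, and each pair of an operand being trimmed, is placed in its interval by binary search, with $O(\log(n/\varepsilon))$ operations. The mode lists contain $O(nK)$ pairs in total. Since $\log W=O(\log(n/\varepsilon))$, the bound follows. □

## 6. Conclusion

Power-aware replica placement with the *Multiple* policy remains hard when the data are small fractions. It is strongly NP-complete on forks, and W[1]-hard in the number of speeds on trees of depth two and on binary trees. On the other hand, forks are fixed-parameter tractable, integer speeds allow a pseudo-polynomial algorithm, and every tree admits an FPTAS.

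The exact exponent for a fixed number of speeds remains open. Theorem 3 achieves $2K$, up to logarithmic factors, while Theorem 1 shows that going below $K-3$ would give a faster algorithm for SUBSET-SUM. We have not implemented the approximation scheme, and an experimental comparison with the heuristics of [1] would be useful.
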